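# A Short Proof of the Efficiency Bound for a Newton-PCG Like Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhong's Newton-PCG like algorithm follows each exact Newton step by several preconditioned conjugate gradient steps, whose number solves a one-dimensional integer problem. Suppose that the Hessian is positive definite at the solution and locally Lipschitz, and that the error after a Newton step is at least a constant times the power $\alpha_h$ of the previous error. Zhong's main theorem bounds the asymptotic linear-algebra cost per step, relative to Newton's method, by a number $u^*(n,\alpha_h)$ that is less than one when $\alpha_h$ is below a critical value. We prove this theorem by a single comparison, which needs neither a convergence analysis nor the staircase formula proposed for the solution of the integer problem. That formula is shown to fail for $n=120$. We also prove the accompanying convergence estimate, for an explicit residual test and with a necessary correction to the dependence of its constant.

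**Key words:** Newton's method, preconditioned conjugate gradient method, cost ratio

## 1 Introduction

Consider the local solution of

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

Write $g=\nabla f$ and $H=\nabla^2 f$, let $N(x)=x-H(x)^{-1}g(x)$ be the Newton map, and use Euclidean norms. The hypotheses are those of Zhong [10].

**Assumption 1.** The point $x^*$ solves (1.1), and $H(x^*)$ is symmetric positive definite.

**Assumption 2.** Near $x^*$, $H$ is Lipschitz continuous with constant $L>0$.

**Assumption 3.** There are positive constants $M_h,M_l,\alpha_h,\alpha_l$ such that, for $x$ near $x^*$,

$$M_h\|x-x^*\|^{\alpha_h}\le\|N(x)-x^*\|\le M_l\|x-x^*\|^{\alpha_l}. \tag{1.2}$$

Inexact Newton methods were analyzed by Dembo, Eisenstat and Steihaug [1], and conjugate gradient versions were developed by Steihaug [8] and Toint [9]. Deng and Wang [2] reused a Cholesky factorization as the preconditioner of the preconditioned conjugate gradient (PCG) method. They proved a saving over Newton's method when $\alpha_l=\alpha_h=2$. Zhong [10] extended their scheme by letting the number of PCG steps depend on the observed progress of the last Newton step. Related efficiency analyses appear in [3] and [4].

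The main theorem of [10], its Theorem 5.1, says that under Assumptions 1–3 the cost ratio satisfies $\eta\le u^*(n,\alpha_h)<1$ whenever $\alpha_h<b_0$. These quantities are defined below. The route laid out in [10] first describes the optimal number of PCG steps, for every value of the progress parameter, by a decreasing staircase formula.

Our proof does not need to know how the optimal number varies. The algorithm's choice costs no more than any fixed competitor, and we compare it with the one number that is optimal for $\alpha_h$. Since the cost of this competitor is built from floor functions, it does not change when $\alpha_h$ is slightly increased. That margin absorbs all constants. The proof, in Section 5, is independent of Section 4. It uses only Assumptions 1 and 2 and the left inequality in (1.2), and it bounds every completed cycle that starts close enough to $x^*$.

Two auxiliary statements of [10] need correction.

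- The staircase formula can fail (Remark 2.2). We therefore take the number of PCG steps to be the smallest solution of the integer problem. This is how [10] defines it, and it agrees with the formula whenever the formula is valid.
- When $\alpha_l>2$, the constant in the convergence estimate cannot depend on $H(x^*)$ and $L$ alone (Remark 4.2).

The text of [10] available to me contains no proofs, and I know of no published proof of its main theorem. Of [3] and [4] I have seen only the abstracts. The claim of simplicity is thus made relative to the route just described. The algorithm and the cost model come from [2] and [10]. Section 4 uses the classical idea that each inner iteration with an old factorization gains one power of the old error; see Sherman [7] and Forsgren [5].

## 2 The one-dimensional optimization problem

Fix $n$ and put

$$Q_N=\frac{n^3}{6}+\frac{3n^2}{2}-\frac{2n}{3},\qquad Q=\frac{2n^2+6n+2}{Q_N},\qquad \varphi(\alpha,m)=\lfloor\alpha^m(\alpha-1)\rfloor+1 .$$

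For $\alpha\ge2$, the problem is to minimize

$$u(K;\alpha)=\frac{1+Q\sum_{m=1}^K\varphi(\alpha,m)}{1+K} \tag{2.1}$$

over the integers $K\ge0$. Denote the smallest solution by $K^*(n,\alpha)$ and the optimal value by $u^*(n,\alpha)$. Note that $u(0;\alpha)=1$ and that $\varphi$ is nondecreasing in both arguments. In particular, $u(K;\alpha)$ is nondecreasing in $\alpha$. Define

$$b_0=\max\Big\{2,\ \tfrac12\Big(1+\sqrt{4\lceil 1/Q\rceil-3}\Big)\Big\}.$$

**Lemma 2.1** *Let $\alpha\ge2$ and $c_m=Q\varphi(\alpha,m)$. Then $K^*=K^*(n,\alpha)$ exists and is the first $K$ with $c_{K+1}\ge u(K;\alpha)$. Moreover, $c_m<1$ for $1\le m\le K^*$, and*

$$u^*(n,\alpha)<1\iff K^*\ge1\iff\alpha<b_0 .$$

*Proof.* The number $u(K;\alpha)$ is the mean of $1,c_1,\dots,c_K$, and $c_m$ increases to infinity. The mean falls strictly while the next term is below it. Once the next term is at least the mean, the same holds for all later terms, and the mean never falls again. This proves everything except the last equivalence. For that, observe that $K^*\ge1$ means $\varphi(\alpha,1)<1/Q$, that is, $\alpha(\alpha-1)<\lceil1/Q\rceil-1$. ∎

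Thus $b_0$ is the critical value of [10], the point from which $K^*$ vanishes. The lemma also computes $K^*$ in $O(\log n)$ scalar operations, since $\varphi(\alpha,m)>2^m$.

**Remark 2.2** Theorem 2.1 of [10] asserts that $K^*(n,\alpha)$ is a nonincreasing step function of $\alpha$. Take $n=120$, so that $1/Q=309520/29522$ lies strictly between $10$ and $11$. The condition $c_2\ge u(1;\alpha)$ reads $2\varphi(\alpha,2)-\varphi(\alpha,1)\ge1/Q$.

- For $\alpha=2.3$, the first values of $\varphi$ are $3,7$. Since $14-3>1/Q$, we get $K^*=1$.
- For $\alpha=2.31$, they are $4,7,17$. Since $14-4<1/Q<17$, we get $K^*=2$.

So $K^*$ need not be monotone.

## 3 Algorithm

The algorithm of [10] repeats the following cycle, and stops if it reaches a point where $g$ vanishes.

**One cycle, starting from $x_0$**

*Step 1. Newton step.* Factor $B=H(x_0)$ by Cholesky's method and compute $x_1=N(x_0)$.

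*Step 2. Progress estimate.* Set

$$a=\max\Big\{2,\ \frac{\ln\|g(x_1)\|}{\ln\|x_1-x_0\|}\Big\},\qquad p=K^*(n,a). \tag{3.1}$$

*Step 3. PCG steps.* For $m=1,\dots,p$, put $l_m=\varphi(a,m)$ and $x_{m+1}=x_m+s_m$, where $s_m$ is the output of $\mathrm{PCG}(B^{-1},H(x_m),-g(x_m),l_m,l_m/a^m)$.

*Step 4.* Start the next cycle from $x_{p+1}$.

The additional switch test $a<b_0$ in [10] is redundant by Lemma 2.1.

Here $\mathrm{PCG}(B^{-1},A,c,l,e)$ applies the PCG method with preconditioner $B^{-1}$ to $As=c$, starting from zero. It stops after $l$ subiterations, or earlier if

$$\|As-c\|\le\|c\|^{1+e}. \tag{3.2}$$

The residual test is not spelled out in [10], and (3.2) is the one I recall from [2]. Its form matters only in Section 4.

We record the usual local estimates. Let $\lambda$ be half the smallest eigenvalue of $H(x^*)$, and let $\Lambda$ be twice the largest. On a small ball $U$ about $x^*$ we have $\lambda I\preceq H(x)\preceq\Lambda I$. Let $\bar H$ be the average of $H$ on the segment from $x^*$ to $x$. Then $g(x)=\bar H(x-x^*)$ and $N(x)-x^*=H(x)^{-1}(H(x)-\bar H)(x-x^*)$, so

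$$\lambda\|x-x^*\|\le\|g(x)\|\le\Lambda\|x-x^*\|,\qquad \|N(x)-x^*\|\le\frac{L}{2\lambda}\|x-x^*\|^2 . \tag{3.3}$$

In particular, the left inequality in (1.2) forces $\alpha_h\ge2$. Shrink $U$ so that the assumed parts of (1.2) hold on it, $\|g\|\le1$ on it, and every $x_0\in U$ with $\varepsilon=\|x_0-x^*\|>0$ satisfies

$$x_1\in U,\qquad \varepsilon/2\le\|x_1-x_0\|\le2\varepsilon<1 . \tag{3.4}$$

## 4 The convergence speed of the algorithm

This section shows that a cycle of $1+p$ steps has the order that (1.2) guarantees for $1+p$ Newton steps. This justifies comparing costs per step, but it is not used in the proof of the cost bound.

We need one standard fact [6, Chapter 2]. For symmetric positive definite $A$ and $B$, the $l$-th PCG iterate $s$ minimizes the $A$-norm distance to $s^*=A^{-1}c$ over the span of $(B^{-1}A)^js^*$, $1\le j\le l$. This span contains $s^*-(I-B^{-1}A)^ls^*$. Hence, if $\lambda I\preceq A\preceq\Lambda I$,

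$$\|s-s^*\|\le\sqrt{\Lambda/\lambda}\ \|I-B^{-1}A\|^l\,\|s^*\| . \tag{4.1}$$

**Theorem 4.1** *Let Assumptions 1 and 2 and the right inequality in (1.2) hold, and let PCG use the test (3.2). There are $\delta,M>0$ such that every cycle with $0<\|x_0-x^*\|\le\delta$ is well defined, and either stops at $x^*$ or satisfies*

$$\|x_{p+1}-x^*\|\le M\|x_0-x^*\|^{\alpha_l^{1+p}} .$$

*If $\alpha_l\le2$, then $M$ depends only on $H(x^*)$ and $L$. Otherwise it may also depend on $\alpha_l$ and $M_l$.*

*Proof.* If $\alpha_l\le2$, then (3.3) lets us replace $(\alpha_l,M_l)$ by $(2,L/(2\lambda))$, which strengthens the conclusion. So assume $\beta:=\alpha_l\ge2$. Constants in $O(\cdot)$ will depend only on $H(x^*)$, $L$, $\beta$ and $M_l$. Lemma 2.1 bounds $p$ and every $l_m$ by $1/Q$, so these constants can be taken uniform over all cycles.

Put $\varepsilon_m=\|x_m-x^*\|$, $\varepsilon=\varepsilon_0$ and $\theta=\min\{a,\beta\}\ge2$. We claim that

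$$\varepsilon_m=O(\varepsilon^{\theta^m}),\qquad 1\le m\le p+1 . \tag{4.2}$$

For $m=1$ this follows from (1.2). Suppose that it holds for some $m\le p$. For small $\delta$ we have $\varepsilon_m\le\varepsilon$. Thus $x_m\in U$, and $A=H(x_m)$ satisfies $\|I-B^{-1}A\|\le2L\varepsilon/\lambda$. Let $s^*=-A^{-1}g(x_m)$, so that $\|s^*\|=O(\varepsilon_m)$.

If PCG stops by (3.2), then $1+l_m/a^m>a\ge\theta$ gives

$$\|s_m-s^*\|\le\lambda^{-1}\|g(x_m)\|^{\theta}=O(\varepsilon^{\theta^{m+1}}).$$

Otherwise it performs $l_m>\theta^m(\theta-1)$ subiterations, and (4.1) gives

$$\|s_m-s^*\|=O(\varepsilon^{l_m+\theta^m})=O(\varepsilon^{\theta^{m+1}}).$$

Since $x_m+s^*=N(x_m)$, we have $\varepsilon_{m+1}\le M_l\varepsilon_m^{\theta}+\|s_m-s^*\|$. This proves (4.2).

It remains to replace $\theta$ by $\beta$. By (3.1), (3.3) and (3.4),

$$(\varepsilon/2)^a\le\|x_1-x_0\|^a\le\|g(x_1)\|\le\Lambda M_l\varepsilon^\beta .$$

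Whether $\theta=a$ or $\theta=\beta$, it follows that $\varepsilon^{\theta-\beta}\le C:=\max\{1,2^\beta\Lambda M_l\}$. As $\beta^{p+1}-\theta^{p+1}\le(p+1)\beta^p(\beta-\theta)$, we obtain

$$\varepsilon^{\theta^{p+1}}\le C^{(p+1)\beta^p}\varepsilon^{\beta^{p+1}} .$$

Together with (4.2), this proves the theorem. ∎

For small $\delta$, (4.2) gives $\varepsilon_m\le\varepsilon/2$ for $1\le m\le p+1$. The algorithm is therefore locally convergent.

**Remark 4.2** Theorem 4.1 of [10] says that $M$ depends only on $H(x^*)$ and $L$ for every $\alpha_l$. Take $n=1$, for which $p=0$, and $f(x)=x^2/2+cx^4/4$ with $c\ge1$. Then $H(0)=1$, and $L=1$ is valid on $|x|\le1/(6c)$. Since $N(x)=2cx^3/(1+3cx^2)$, Assumption 3 holds with $\alpha_l=\alpha_h=3$, and any admissible $M$ is at least $2c$. The dependence on $M_l$ is thus unavoidable.

## 5 Efficiency comparison

As in [10], we count the multiplications and divisions spent in solving Newton equations. A Cholesky solve costs $Q_N$. A PCG subiteration, including its residual test, costs at most $2n^2+6n+2=QQ_N$. It consists of one solve with the stored factors ($n^2$), one matrix-vector product ($n^2$), three inner products ($3n$), three vector updates ($3n$) and two divisions.

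The $m$-th PCG step has at most $\varphi(a,m)$ subiterations. Hence the average cost $w$ of the $1+p$ steps of a completed cycle satisfies

$$w/Q_N\le u(p;a). \tag{5.1}$$

**Definition 5.1** ([2], [10]) Let $w_i$ be the average cost per step in the $i$-th cycle. The *cost ratio* $\eta$ is the supremum of $\limsup_{i\to\infty}w_i/Q_N$ over all infinite sequences generated by the algorithm that converge to $x^*$.

**Theorem 5.1** *Let Assumptions 1 and 2 and the left inequality in (1.2) hold. There is $\delta>0$ such that every completed cycle with $0<\|x_0-x^*\|\le\delta$ satisfies $w/Q_N\le u^*(n,\alpha_h)$. In particular, if $\alpha_h<b_0$, then*

$$\eta\le u^*(n,\alpha_h)<1 .$$

*Proof.* Let $K=K^*(n,\alpha_h)$. The floor function is constant immediately to the right of each point, and $\alpha^m(\alpha-1)$ is continuous and increasing in $\alpha\ge2$. So we can fix $\gamma>\alpha_h\ge2$ with $\varphi(\gamma,m)=\varphi(\alpha_h,m)$ for $1\le m\le K$.

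Since $\gamma>\alpha_h$, for all sufficiently small $\varepsilon=\|x_0-x^*\|$ the estimates (3.3), (1.2) and (3.4) give

$$\|g(x_1)\|\ge\lambda M_h\varepsilon^{\alpha_h}\ge(2\varepsilon)^\gamma\ge\|x_1-x_0\|^\gamma .$$

Take logarithms and divide by $\ln\|x_1-x_0\|<0$. By (3.1), this yields $a\le\gamma$. Now (5.1), the optimality of $p$ for the parameter $a$, the monotonicity of $u(K;\cdot)$ and the choice of $\gamma$ give, in this order,

$$w/Q_N\le u(p;a)\le u(K;a)\le u(K;\gamma)=u^*(n,\alpha_h).$$

Along a sequence converging to $x^*$, this applies to all but finitely many cycles, so $\eta\le u^*(n,\alpha_h)$. Finally, $u^*(n,\alpha_h)<1$ for $\alpha_h<b_0$ by Lemma 2.1. ∎

Table 5.1 gives rounded values computed from Lemma 2.1. The row $\alpha_h=2$ and the entry $n=100$, $\alpha_h=3$ differ from those printed in [10].

| | $n=100$ | $n=200$ | $n=500$ | $n=1000$ |
|---|---|---|---|---|
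| $b_0$ | 3.37 | 4.65 | 7.00 | 9.62 |
| $u^*(n,2)$ | .64 | .49 | .35 | .28 |
| $u^*(n,2.5)$ | .73 | .61 | .44 | .36 |
| $u^*(n,3)$ | .90 | .70 | .54 | .44 |

Table 5.1: The critical value and the bound on the cost ratio
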